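\documentclass[leqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\X}{\mathbf X}
\newcommand{\A}{\mathbf A}
\newcommand{\K}{\mathbf K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\sB}{\mathscr B}
\newcommand{\sL}{\mathscr L}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\bpi}{\boldsymbol\pi}

\title{Risk-Sensitive Markov Control Processes\\ without Lyapunov Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
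\maketitle

\begin{abstract}
We study the average risk of Markov control processes on Borel spaces, with unbounded costs and with risk maps that need not be convex. In this generality the optimality equation has so far been solved under a geometric drift condition imposed on every action. We remove this condition for risk maps that are continuous from below. If the risk map is homogeneous or concave and satisfies a Doeblin condition on the sublevel sets of the cost, then the optimality equation is solvable if and only if one policy has finite average risk from one state, and in that case relative value iteration converges. For general risk maps we obtain the optimality inequality with no drift at all, and the equation under arbitrarily slow drift. Counterexamples show that the main hypotheses cannot be dropped. As an application we find the exact solvability threshold for a system with bounded controls under conditional value-at-risk or the probability weighting of prospect theory.
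\end{abstract}

\section{Introduction}

In a \emph{Markov control process} (MCP) an agent repeatedly chooses an action, pays a cost and moves to a random new state. The agent's attitude to this randomness can be modeled by evaluating future costs with a \emph{risk map} $\cR$ instead of a conditional expectation \cite{Rus,SSO}. Coherent maps describe risk-averse or robust agents, and nonconvex maps describe the mixed preferences found in behavioral economics \cite{TK}. For the long-run average of the resulting nested costs, the basic question is whether the \emph{average risk optimality equation} (AROE)
\begin{equation}\label{eq:aroe}
 r+g(x)=\min_{a\in\A(x)}\{c(x,a)+\cR_{x,a}(g)\},\qquad x\in\X,
\end{equation}
has a solution $(r,g)$ that yields the optimal value and an optimal policy.

Shen, Stannat and Obermayer \cite[Theorems 5.9 and 5.10]{SSO} gave a positive answer on Borel spaces by extending the contraction argument of Hairer and Mattingly \cite{HM}. They assume a nonlinear Doeblin condition and a geometric Lyapunov condition. Their later paper \cite{SOS} localizes both conditions to cover the entropic map. Zhao and Zhao \cite{ZZ} weaken the Doeblin condition for sublinear semigroups, and finite models are treated in \cite{WD,WS}. The results of \cite{SSO,SOS,ZZ} all rest on geometric drift, which in the controlled case must hold under \emph{every} action. This excludes any system that a bad policy can destabilize, including the linear-quadratic regulator, and also stable systems with slow recurrence. For the expectation and the entropic map, blanket stability can be replaced by \emph{near-monotonicity}, which means that the cost exceeds the optimal value outside a small set (see e.g.\ \cite{AB,BM,BP}). Those arguments use occupation measures, return times or the multiplicative structure of the entropic map. A nonconvex risk map has none of these.

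To remove the Lyapunov condition, we keep the Doeblin condition of \cite{SSO} and replace the contraction argument by a comparison with slightly dilated copies of the solution. The general result consists of Theorems \ref{th:main} and \ref{th:vi}. For risk maps that are continuous from below, we obtain the following.
\begin{enumerate}[(i)]
\item For homogeneous or concave risk maps with a Doeblin condition on the sublevel sets of $c$, no drift is needed. The AROE is solvable exactly when the least average risk is finite, and relative value iteration then converges (Theorem \ref{th:coercive}).
\item For general risk maps, the drift in \cite{SSO} may be arbitrarily slow. In the geometric case, the level up to which the Doeblin condition is required can be halved (Theorem \ref{th:drift}).
\item For general risk maps with near-monotone costs, including the entropic map, the optimality inequality holds and a stationary policy attains the least average risk (Theorem \ref{th:ineq}). The equation itself can fail here, even for a convex map.
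\end{enumerate}
Continuity from below is not assumed in \cite{SSO}. We show that it cannot be omitted from Theorem \ref{th:main}.

Section \ref{sec:pre} fixes the setting. The optimality inequality is derived in Section \ref{sec:ineq}, and the equation and value iteration are studied in Section \ref{sec:eq}. Section \ref{sec:opt} contains the two main applications and the counterexamples. In Section \ref{sec:ex} we verify the assumptions for linear systems with distorted probabilities.

\section{Preliminaries}\label{sec:pre}

We use the framework of \cite{SSO}, but work with functions bounded from below instead of a weighted norm space. The letters $M$ and $M_\eps$ denote finite constants that may change from line to line, and $\inf\emptyset=\infty$.

\subsection{Markov Control Processes}

The state space $\X$ and the action space $\A$ are Borel spaces. The feasible pairs $k=(x,a)$ form a Borel set $\K\subset\X\times\A$ with nonempty sections $\A(x)$, and the cost $c:\K\to\mathbb R$ is Borel. When $k$ and $x$ occur in the same formula, $x$ is the state component of $k$. A \emph{policy} is a sequence $\bpi=[\pi_0,\pi_1,\ldots]$ of stochastic kernels with $\pi_t(\A(x)|x)=1$. A \emph{selector} is a Borel map $f$ with $f(x)\in\A(x)$, and $f^\infty$ is the corresponding stationary policy.

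Let $\sB$ be the space of bounded Borel functions on $\X$. Let $\sL$ be the set of Borel functions $\X\to(-\infty,\infty]$ that are bounded from below. A function is \emph{proper} if it belongs to $\sL$ and is finite somewhere.

\subsection{Risk Maps}

\begin{definition}
A \textbf{risk measure} is a monotone map $\nu:\sB\to\mathbb R$ such that $\nu(0)=0$ and $\nu(v+s)=\nu(v)+s$ for $s\in\mathbb R$. It is \textbf{continuous from below} if $\nu(v_n)\uparrow\nu(v)$ whenever $v_n\uparrow v$ pointwise in $\sB$. A \textbf{risk map} is a family of risk measures $\cR_k$, $k\in\K$, such that $k\mapsto\cR_k(v)$ is Borel for each $v\in\sB$.
\end{definition}

We extend a risk measure to $\sL$ by $\nu(v):=\sup_N\nu(v\wedge N)$. The extension is monotone and translation invariant, and $\nu(v)\ge\inf v$. Continuity from below passes from $\sB$ to $\sL$ by exchanging two suprema. The transition kernel enters the problem only through $\cR$.

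The following assumption is in force throughout Sections \ref{sec:pre}--\ref{sec:eq}.

\begin{assumption}\label{as:reg}
(a) $c\ge0$, and $\{a\in\A(x):c(x,a)\le t\}$ is compact for all $x\in\X$ and $t\in\mathbb R$.
(b) Each $\cR_k$ is continuous from below.
(c) The map $a\mapsto\cR_{x,a}(v)$ is lower semicontinuous for all $x\in\X$ and $v\in\sB$.
\end{assumption}

\subsection{Average Risk}

For $v\in\sL$ define
\[
 \cT_k(v):=c(k)+\cR_k(v),\quad
 \cT^\pi(v)(x):=\int\cT_{x,a}(v)\,\pi(da|x),\quad
 \cF(v)(x):=\inf_{a\in\A(x)}\cT_{x,a}(v).
\]
The $T$-stage risk, the \textbf{average risk} and its least value are
\[
 J_T(\cdot,\bpi):=\cT^{\pi_0}\cdots\cT^{\pi_T}(0),\quad
 J(x,\bpi):=\limsup_{T\to\infty}\frac1TJ_T(x,\bpi),\quad
 \rho:=\inf_{x,\bpi}J(x,\bpi).
\]
We also write $J^*(x):=\inf_{\bpi}J(x,\bpi)$. A \emph{proper solution} of the AROE is a pair $(r,g)$ with $r\in\mathbb R$, $g$ proper and $\cF(g)=r+g$. Infinite values of $g$ must be allowed, because our assumptions do not prevent some states from having infinite risk under all policies. Theorem \ref{th:main}(ii) gives a criterion for finiteness.

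Call a Borel function $u:\K\to(-\infty,\infty]$ \emph{inf-compact} if all sets $\{a\in\A(x):u(x,a)\le t\}$, $t\in\mathbb R$, are compact. For $v\in\sL$, the function $k\mapsto\cT_k(v)$ is lower semicontinuous in $a$ and at least $c+\inf v$, so it is inf-compact.

\begin{lemma}\label{lm:sel}
If $u$ is inf-compact, then $\min_a u(\cdot,a)$ is Borel and is attained by a selector. If $u_n\uparrow u$ and all $u_n$ are inf-compact, then $\min_a u_n(\cdot,a)\uparrow\min_a u(\cdot,a)$. In particular, $\cF$ maps $\sL$ into $\sL$, and $v_n\uparrow v$ in $\sL$ implies $\cF(v_n)\uparrow\cF(v)$.
\end{lemma}

\begin{proof}
By the Arsenin--Kunugui theorem \cite[Theorem 18.18]{Kec}, a Borel subset of $\X\times\A$ with $\sigma$-compact sections has a Borel projection on $\X$ and contains the graph of a Borel map defined on that projection. Applied to the sets $\{u\le t\}$, this shows that the minimum is Borel. Applied to the set of minimizers, it gives a selector on the set where the minimum is finite. Elsewhere we use the selector obtained in this way for $c$. For the second claim, suppose $t:=\sup_n\min_a u_n(x,a)<\infty$. The compact sets $\{a:u_n(x,a)\le t\}$ are nonempty and nested, so they have a common point.
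\end{proof}

\begin{lemma}\label{lm:ver}
(i) If $u\in\sB$ and $\cF(u)\ge r+u$, then $r\le\rho$.
(ii) If $g$ is proper and $\cT^f(g)\le r+g$ for a selector $f$, then $J_T(x,f^\infty)\le(T+1)r+g(x)-\inf g$. In particular, $\rho\le r$.
\end{lemma}

\begin{proof}
The operators $\cT^\pi$ are monotone, commute with the addition of constants and dominate $\cF$. Applying them to $0\ge u-\sup u$ gives $J_T(\cdot,\bpi)\ge(T+1)r+u-\sup u$, which proves (i). For (ii), apply $\cT^f$ repeatedly to $0\le g-\inf g$.
\end{proof}

\section{The Optimality Inequality}\label{sec:ineq}

In this section no convexity, homogeneity or drift is imposed on the risk map.

\subsection{Tight Sets and Doeblin Sets}

\begin{definition}
Let $C\subset\K$ be a nonempty Borel set. It is \textbf{tight} if $\inf_{k\in C}\cR_k(v_n)\to\infty$ whenever $v_n\in\sB$ and $0\le v_n\uparrow\infty$ pointwise. It is a \textbf{Doeblin set} if its sections are open in $\A(x)$ and there are $\alpha\in(0,1]$ and a risk measure $\nu$ such that
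\begin{equation}\label{eq:doeb}
 \cR_k(v)-\cR_k(u)\ge\alpha\,(\nu(v)-\nu(u))\qquad\text{for all }k\in C\text{ and }u\le v\text{ in }\sB .
\end{equation}
\end{definition}

Inequality \eqref{eq:doeb} is the generalized Doeblin condition of \cite{SSO}. There $C$ has the form $\{k:x\in B\}$, so its sections are automatically open. The inequality forces $\nu$ to be continuous from below, and by truncation it gives
\begin{equation}\label{eq:doeb2}
 \cR_k(v)+\alpha\nu(u)\ge\cR_k(u)+\alpha\nu(v)\qquad\text{for all }k\in C\text{ and }u\le v\text{ in }\sL .
\end{equation}
In particular $\cR_k(v)\ge\alpha\nu(v)$ for $k\in C$ and $v\ge0$. Hence every Doeblin set is tight.

\begin{theorem}\label{th:ineq}
Suppose $\rho<\infty$ and $\inf_{\K\setminus C}c>\rho$ for some tight set $C$. Then there is a proper $g$ with $\cF(g)\le\rho+g$. If the selector $f$ attains the minimum in $\cF(g)$, then $J(x,f^\infty)=J^*(x)=\rho$ whenever $g(x)<\infty$.
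\end{theorem}

\begin{proof}
We use a truncated version of the vanishing discount method (cf.\ \cite{Sch}). Let $\beta_n:=1-1/n$. The map $u\mapsto\min\{\cF(\beta_nu),\,n+\beta_n\inf u\}$ sends $\sB$ into $\sB$ and is a $\beta_n$-contraction in the supremum norm. Let $u_n$ be its fixed point, $g_n:=u_n-\inf u_n$ and $r_n:=(1-\beta_n)\inf u_n$. Then
\begin{equation}\label{eq:disc}
 r_n+g_n=\min\{\cF(\beta_ng_n),\,n\},\qquad\inf g_n=0 .
\end{equation}
Thus $r_n\ge0$ and $\cF(g_n)\ge r_n+g_n$, so $r_n\le\rho$ by Lemma \ref{lm:ver}(i).

Put $r:=\limsup r_n\le\rho$ and $v_n:=\inf_{j\ge n}\beta_jg_j\in\sB$. The functions $v_n$ increase to $g:=\liminf g_j$. For $j\ge n$, \eqref{eq:disc} gives $r_j+g_j\ge\min\{\cF(v_n),j\}$. Letting $j\to\infty$ and then $n\to\infty$, we obtain $r+g\ge\cF(g)$ from Lemma \ref{lm:sel}.

To see that $g$ is proper, choose $\delta>0$ with $c\ge\rho+\delta$ off $C$. For $n>\rho+\delta$ take $x_n$ with $g_n(x_n)<\delta$. By \eqref{eq:disc} there is $k_n=(x_n,a_n)$ with $c(k_n)+\cR_{k_n}(\beta_ng_n)<\rho+\delta$. Both terms are nonnegative, so $k_n\in C$ and $\cR_{k_n}(v_n)<\rho+\delta$. Tightness now excludes $g\equiv\infty$. The last assertion follows from Lemma \ref{lm:ver}(ii).
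\end{proof}

{\em Remark.} Tightness is much weaker than \eqref{eq:doeb}. It holds if $\cR_k$ dominates the expectation under the transition kernel $Q_k$ and $Q_k\ge\alpha\mu$ on $C$ for a probability measure $\mu$. By Jensen's inequality this covers the risk-averse entropic map for every value of the risk parameter. By Dini's argument, tightness also holds if $C$ is compact and $k\mapsto\cR_k(v)$ is lower semicontinuous for each $v\in\sB$.

\subsection{Splitting}\label{sec:split}

Suppose now that $\rho<\infty$ and that $C$ is a Doeblin set with $c\ge\rho+\delta$ off $C$, where $\delta>0$. We remove the common part $\alpha\nu$ from the risk map. This is a nonlinear form of Nummelin's splitting \cite{Num} and of the fixed point approach of Vega-Amaya \cite{VA}. For $v\in\sL$ with $\nu(v)<\infty$ put
\[
 \kappa(v):=\rho-\alpha\nu(v),\quad
 \cS_k(v):=\cT_k(v)-\rho+\kappa(v)\one_C(k),\quad
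 \cS(v)(x):=\inf_a\cS_{x,a}(v).
\]
On $C$ we have $\cS_k(v)=c(k)+\cR_k(v)-\alpha\nu(v)$. Hence $\cS$ is monotone by \eqref{eq:doeb2}, and $\cS(0)\ge0$. If $\kappa(v)\ge0$, then $k\mapsto\cS_k(v)$ is inf-compact, because $C$ has open sections.

\begin{proposition}\label{pr:split}
The recursion $\varphi_0:=0$, $\varphi_{n+1}:=\min\{\cS(\varphi_n),n+1\}$ defines an increasing sequence in $\sB$. Its limit $h$ is proper, and $\kappa(\varphi_n)\downarrow\kappa(h)\ge0$. Moreover:
\begin{enumerate}[(i)]
\item $\cS(h)=h$, and $\cS(\varphi_n)\ge\varphi_n$ for all $n$.
\item Every proper $g$ with $\cF(g)\le\rho+g$ has $\nu(g)<\infty$. If $g$ is normalized by $\kappa(g)=0$, then $g\ge h$.
\item $\kappa(h)$ is the largest $t\ge0$ such that replacing $c$ by $c+t\one_C$ leaves $\rho$ unchanged.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $t\ge0$ and let $g$ be proper with
\begin{equation}\label{eq:super}
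 \min_a\{\cT_k(g)+t\one_C(k)\}\le\rho+g(x),\qquad x\in\X .
\end{equation}
For $t=0$ such a function exists by Theorem \ref{th:ineq}. Assume first that $\inf g=0$. Given $\delta'\in(0,\delta)$, take $x$ with $g(x)<\delta'$ and a minimizing pair $k$ in \eqref{eq:super}. Then $c(k)<\rho+\delta'$, so $k\in C$, and $\alpha\nu(g)+t\le\cR_k(g)+t<\rho+\delta'$. Hence $\nu(g)<\infty$ and $\kappa(g)\ge t$. After adding a nonnegative constant to $g$ we have $\kappa(g)=t$ and $g\ge0$, and \eqref{eq:super} reads $\cS(g)\le g$.

By induction, $\varphi_n\le\varphi_{n+1}\le g$. At each step $\kappa(\varphi_n)\ge t\ge0$, so $\varphi_{n+1}$ is Borel by Lemma \ref{lm:sel}. Therefore $h\le g$ and $\kappa(\varphi_n)\downarrow\kappa(h)\ge t$. With $t=0$ this proves the first assertions and (ii). Continuity from below gives $\cS_k(\varphi_n)\uparrow\cS_k(h)$, so $\cS(h)=h$ by Lemma \ref{lm:sel}. Also $\cS(\varphi_n)\ge\varphi_{n+1}\ge\varphi_n$, which proves (i).

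The cost $c+t\one_C$ satisfies Assumption \ref{as:reg}(a), and its least average risk is at least $\rho$. For $t=\kappa(h)$ it is at most $\rho$, by (i) and Lemma \ref{lm:ver}(ii). Conversely, if it equals $\rho$ for some $t$, then Theorem \ref{th:ineq} provides a solution of \eqref{eq:super}, and we have seen that $\kappa(h)\ge t$ in that case.
\end{proof}

{\em Remark.} If $\kappa(h)=0$, then $(\rho,h)$ solves the AROE. By (iii), $\kappa(h)=0$ exactly when every constant surcharge on $C$ raises the optimal value. For the entropic criterion and diffusions, an analogous strict monotonicity characterizes recurrence of the ground state \cite{ABS}.

\section{The Optimality Equation}\label{sec:eq}

\subsection{Existence}

Given $\theta\in\{0,1\}$ and a Borel function $V:\X\to[0,\infty)$, define the \emph{dilations}
\[
 \cG_\eps v:=(1+\eps\theta)v+\eps V,\qquad\eps\in\mathbb R,\quad 1+\eps\theta>0 .
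\]

\begin{assumption}\label{as:main}
(i) $\rho<\infty$, and $\inf_{\K\setminus C}c>\rho$ for a Doeblin set $C$.
(ii) There are $\theta$, $V$ and a function $\psi:\K\to\mathbb R$, bounded from below, such that $\inf_{\K\setminus C}\psi>\theta\rho$ and
\begin{equation}\label{eq:dil}
 \cT_k(\cG_\eps v)\le(1+\eps\theta)\cT_k(v)+\eps V(x)-\eps\psi(k)
 \qquad\text{for all }k\in\K,\ v\in\sL,\ \eps>0 .
\end{equation}
\end{assumption}

{\em Remark.} For $\theta=0$, \eqref{eq:dil} is a drift condition on $V$. For $\theta=1$ and $V=0$ it need not restrict the dynamics at all: every homogeneous risk map satisfies it with $\psi=c$, and then (ii) follows from (i). Multiplying a supersolution by a constant to make it strict is a familiar device in comparison proofs for Hamilton--Jacobi equations. Here it takes the place of the Lyapunov function.

From now on $h$ and $\varphi_n$ are the functions of Proposition \ref{pr:split}, and
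\[
 \hat\psi:=\psi-\theta\rho,\qquad
 p:=\max\{0,-\inf_\K\hat\psi\},\qquad
 q:=\inf_{\K\setminus C}\hat\psi\in(0,\infty].
\]

\begin{theorem}\label{th:main}
Suppose Assumption \ref{as:main} holds.
\begin{enumerate}[(i)]
\item $\kappa(h)=0$, and $(\rho,h)$ is a proper solution of the AROE. If the selector $f$ attains the minimum in $\cF(h)$, then $J(x,f^\infty)=J^*(x)=\rho$ whenever $h(x)<\infty$.
\item If $0\le U\in\sL$ and $\cF(U)\le r+U$ for a real $r$ with $\theta r<\inf_{\K\setminus C}\psi$, then $h\le M(1+U+V)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $f$ attain the minimum in $\cS(h)$ and let $k=(x,f(x))$. Then $\cT_k(h)=\rho+h(x)-\kappa(h)\one_C(k)$, and \eqref{eq:dil} yields
\begin{equation}\label{eq:strict}
 \cT_k(\cG_\eps h)\le\rho+\cG_\eps h(x)-\kappa(h)\one_C(k)-\eps\hat\psi(k).
\end{equation}
Suppose $\kappa(h)>0$ and choose $\eps>0$ with $\eps p<\kappa(h)$. Then $\cT^f(\cG_\eps h)\le r+\cG_\eps h$ with $r=\rho-\min\{\kappa(h)-\eps p,\eps q\}<\rho$. This contradicts Lemma \ref{lm:ver}(ii). Hence $\kappa(h)=0$ and $\cF(h)=\rho+h$. The same lemma gives the optimality of $f^\infty$.

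(ii) For each $x$ let $k$ be a minimizing pair in $\cF(U)(x)$. By \eqref{eq:dil},
\[
 \cT_k(\cG_\eps U)\le\cG_\eps U(x)+r-\eps(\psi(k)-\theta r).
\]
Fix $\eps$ so large that $r-\eps(\psi-\theta r)\le\rho$ off $C$. Then fix $s\ge0$ with $r-\eps(\psi-\theta r)\le\alpha s$ on $C$, and put $u:=\cG_\eps U+s$. We show by induction that $\varphi_n\le u$, which is clear for $n=0$. Suppose it holds for $n$. If $k\notin C$, then $\cS_k(\varphi_n)\le\cT_k(u)-\rho\le u(x)$. If $k\in C$, then \eqref{eq:doeb2} and $\nu(u)\ge s$ give $\cS_k(\varphi_n)\le\cT_k(u)-\alpha s\le u(x)$. Thus $\varphi_{n+1}\le u$, and in the limit $h\le u$.
\end{proof}

\subsection{Uniqueness and Value Iteration}

In this subsection Assumption \ref{as:main} holds and $f$ attains the minimum in $\cF(h)$. If $h(x)$ is close enough to $\inf h$, then $k=(x,f(x))$ lies in $C$, because $c(k)\le\rho+h(x)-\inf h$. For such $k$, \eqref{eq:strict} gives $\alpha\nu(\cG_\eps h)\le\cT_k(\cG_\eps h)<\infty$. Consequently $\nu(w)$ is finite for every $w\in\sL$ with $w\le\cG_\eps h+M$ for some $\eps>0$.

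The next lemma shows how bounds by dilated functions propagate. The lower bound is stated for the bounded functions $\varphi_n$ as well as for $h$, since the iterates need not lie above any dilation of $h$.

\begin{lemma}\label{lm:step}
Let $w\in\sL$ with $\nu(w)<\infty$, and put $b:=\nu(w)-\nu(h)$. Let $\eps>0$ and $s,t\in\mathbb R$.
\begin{enumerate}[(i)]
\item If $w\le\cG_\eps h+t$, then for $k=(x,f(x))$,
\[
 \cT_k(w)-\rho\le\cG_\eps h(x)+t-\eps\hat\psi(k)-\alpha(t-b)^+\one_C(k).
\]
\item Let $\varphi$ be $h$ or one of the $\varphi_n$. If $\eps\theta<1$ and $w\ge\cG_{-\eps}\varphi-s$, then for all $k\in\K$,
\[
 \cT_k(w)-\rho\ge\cG_{-\eps}\varphi(x)-s+\eps\hat\psi(k)
 +(1-\eps\theta)\big(\alpha(s+b)^+-\kappa(\varphi)\big)\one_C(k).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\cG_\eps h$ dominates both $h$ and $w-t$, so $\nu(\cG_\eps h)-\nu(w-t)\ge(t-b)^+$. By monotonicity and \eqref{eq:doeb2},
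\[
 \cT_k(w)-t+\alpha(t-b)^+\one_C(k)\le\cT_k(\cG_\eps h).
\]
Now apply \eqref{eq:strict}.

(ii) Let $\eps':=\eps/(1-\eps\theta)$ and $u:=\cG_{\eps'}(w+s)=(w+s+\eps V)/(1-\eps\theta)$. Then $u\ge\varphi\ge0$, and therefore $u\ge(1-\eps\theta)u-\eps V=w+s$. Since $\nu(\varphi)\le\nu(h)$, it follows that $\nu(u)-\nu(\varphi)\ge(s+b)^+$. By \eqref{eq:doeb2} and Proposition \ref{pr:split}(i),
\[
 \cT_k(u)\ge\cT_k(\varphi)+\alpha(s+b)^+\one_C(k)
 \ge\rho+\varphi(x)+\big(\alpha(s+b)^+-\kappa(\varphi)\big)\one_C(k).
\]
On the other hand, \eqref{eq:dil} with $\eps'$ gives $(1-\eps\theta)\cT_k(u)\le\cT_k(w)+s+\eps V(x)-\eps\psi(k)$. The two inequalities together prove the claim.
\end{proof}

Let $\sL_h$ be the set of $v\in\sL$ such that for every $\eps>0$ there is a constant $M_\eps$ with $v\le\cG_\eps h+M_\eps$. It contains $h$ and all bounded Borel functions.

\begin{proposition}\label{pr:uni}
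If $(r,g)$ solves the AROE and $g\in\sL_h$, then $r=\rho$ and $g=h$ up to an additive constant.
\end{proposition}

\begin{proof}
Normalize $g$ by $\nu(g)=\nu(h)$. Lemma \ref{lm:ver}(ii) gives $r\ge\rho$. For $\eps>0$ let $t$ be the least real number with $g\le\cG_\eps h+t$. By Lemma \ref{lm:step}(i),
\[
 r-\rho+g\le\cG_\eps h+t-\min\{\eps q,\ \alpha t^+-\eps p\}.
\]
Since $t$ is least, $r-\rho+\min\{\eps q,\alpha t^+-\eps p\}\le0$. As $q>0$, this forces $r-\rho+\alpha t^+\le\eps p$. Letting $\eps\to0$ gives $r=\rho$ and $g\le h$. The reverse inequality is Proposition \ref{pr:split}(ii).
\end{proof}

\begin{theorem}\label{th:vi}
Suppose Assumption \ref{as:main} holds with $q>p$, and let $h(x_0)<\infty$.
\begin{enumerate}[(i)]
\item For every $v\in\sL_h$ and every $x\in\X$,
\[
 \cF^n(v)(x)-\cF^n(v)(x_0)\to h(x)-h(x_0),\qquad
 \cF^{n+1}(v)(x_0)-\cF^n(v)(x_0)\to\rho .
\]
\item Suppose in addition that $h(x)+V(x)\le M(1+|\psi(k)|)$ on $\K$. Then there is $\tau\in(0,1)$ with the following property. For every $v\in\sL$ bounded above by a multiple of $1+h+V$, there are constants $m_v$ and $M_v$ such that
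\[
 |\cF^n(v)-n\rho-h-m_v|\le M_v(1-\tau)^n(1+h+V)\qquad\text{for all large }n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: one iteration.} Fix real numbers $p<p'<q'<q$, and put
\[
 d:=q'-p',\qquad\Lambda:=4(p'+q')/\alpha+2p',\qquad H:=\theta h+V .
\]
Let $\varphi$ be $h$ or one of the $\varphi_j$. Call $(s,t)$ an \emph{$\eps$-bracket} of $w\in\sL$, of \emph{width} $z=s+t$, if
\[
 \cG_{-\eps}\varphi-s\le w\le\cG_\eps h+t .
\]
Let $0<\eps\le1/2$ and $\tau\in[0,1)$, and suppose that
\begin{equation}\label{eq:margin}
 \hat\psi(k)-\tau H(x)-\kappa(\varphi)/\eps\ge-p'\ \text{ on }C,\qquad
 \hat\psi(k)-\tau H(x)\ge q'\ \text{ off }C .
\end{equation}
The term $\tau H$ is omitted if $\tau=0$, and $\tau>0$ is used only when $h$ is finite. We have $\cG_\eps h=\cG_{(1-\tau)\eps}h+\tau\eps H$ and $\cG_{-\eps}\varphi\ge\cG_{-(1-\tau)\eps}\varphi-\tau\eps H$, and $1/2\le1-\eps\theta\le1$. So if $w$ has the $\eps$-bracket $(s,t)$, Lemma \ref{lm:step} shows that $\cF(w)-\rho$ has the $(1-\tau)\eps$-bracket
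\[
 s':=s-\min\{\eps q',\ \tfrac\alpha2(s+b)^+-\eps p'\},\qquad
 t':=t-\min\{\eps q',\ \tfrac\alpha2(t-b)^+-\eps p'\}.
\]
In particular,
\begin{equation}\label{eq:incr}
 s'\le s+\eps p',\qquad t'\le t+\eps p' .
\end{equation}
The numbers $s+b$ and $t-b$ add up to $z$. If $z\ge4\eps(p'+q')/\alpha$, one of them is at least $2\eps(p'+q')/\alpha$, and the corresponding one of $s,t$ decreases by $\eps q'$. Then $z':=s'+t'\le z-\eps d$. Otherwise \eqref{eq:incr} gives $z'\le\Lambda\eps$. In both cases
\begin{equation}\label{eq:width}
 z'\le\max\{z-\eps d,\ \Lambda\eps\}.
\end{equation}

\emph{Step 2: proof of (i).} Let $w_n:=\cF^n(v)-n\rho$ and fix $\eps\in(0,1/2]$. Take $\tau=0$ and $\varphi=\varphi_j$. Since $\kappa(\varphi_j)\downarrow0$, \eqref{eq:margin} holds for all large $j$. The function $v$ has an $\eps$-bracket, because $v\in\sL_h$ and $\cG_{-\eps}\varphi_j\le j$. By \eqref{eq:width}, the brackets that Step 1 produces for $w_n$ have width at most $\Lambda\eps$ for all large $n$. For these $n$,
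\[
 \cG_{-\eps}\varphi_j(x)-\cG_\eps h(x_0)-\Lambda\eps
 \le w_n(x)-w_n(x_0)
 \le\cG_\eps h(x)-\cG_{-\eps}\varphi_j(x_0)+\Lambda\eps ,
\]
and, by \eqref{eq:incr},
\[
 |w_{n+1}(x_0)-w_n(x_0)|\le\cG_\eps h(x_0)-\cG_{-\eps}\varphi_j(x_0)+(\Lambda+p')\eps .
\]
Let $n\to\infty$, then $j\to\infty$, and then $\eps\to0$. This proves (i), including the case $h(x)=\infty$.

\emph{Step 3: a first bracket for (ii).} Now $h$ is finite and we take $\varphi=h$, so that $\cG_{\pm\eps}h=h\pm\eps H$. Since $\hat\psi\ge-p$, there is $L>1$ with
\begin{equation}\label{eq:H}
 H\le h+V\le L(1+p+\hat\psi)\qquad\text{on }\K .
\end{equation}
Taking $v=0$ in \eqref{eq:dil} shows that $\psi\le\theta c+V$. Hence $h+V\le M(1+H)$ for both values of $\theta$, and so $v\le h+\eps_1H+M$ for some $\eps_1>0$.

We also have $w_1\ge h-\eps_2H-M$ for some $\eps_2>0$ with $\eps_2\theta<1$. For $\theta=0$ this holds because $h\le M(1+H)$ and $w_1$ is bounded from below. For $\theta=1$ we have $c\ge\psi-V$, and \eqref{eq:H} gives
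\[
 w_1\ge H/L-V-M=h-(1-1/L)H-M .
\]
By \eqref{eq:H}, $\hat\psi\ge H/L-1-p$. Lemma \ref{lm:step} therefore shows that each iteration multiplies $\eps_1$ and $\eps_2$ by $1-1/L$, at the expense of changing the additive constants. As $H\ge0$, some $w_n$ has a $\frac12$-bracket. After finitely many applications of Step 1 with $\tau=0$, some $w_{n_0}$ has a $\frac12$-bracket of width at most $\Lambda/2$.

\emph{Step 4: proof of (ii).} By \eqref{eq:H}, $\hat\psi-\tau H\ge(1-\tau L)\hat\psi-\tau L(1+p)$. So we can fix $\tau>0$, independent of $v$, such that \eqref{eq:margin} holds and $\Lambda\le(1-\tau)(\Lambda+d)$. Put $\eps_n:=\frac12(1-\tau)^{n-n_0}$. By \eqref{eq:width} and induction, Step 1 produces for all $n\ge n_0$ an $\eps_n$-bracket $(s_n,t_n)$ of $w_n$ with width $z_n\le(\Lambda+d)\eps_n$. Evaluating the bracket at $x_0$ gives $z_n\ge-2\eps_nH(x_0)$, so $z_n=O(\eps_n)$. Together with \eqref{eq:incr} this yields $|t_{n+1}-t_n|=O(\eps_n)$. Hence $t_n$ and $-s_n$ converge to a common limit $m_v$ with error $O(\eps_n)$, and (ii) follows.
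\end{proof}

\section{Optimal Control under the Average Risk}\label{sec:opt}

We now apply the general theory, first with $\theta=1$ and then with $\theta=0$.

\subsection{No Drift}

Consider risk maps for which there is a constant $D\ge0$ with
\begin{equation}\label{eq:subhom}
 \cR_k(\lambda v)\le\lambda\cR_k(v)+(\lambda-1)D\qquad\text{for all }k\in\K,\ v\in\sB,\ \lambda\ge1 .
\end{equation}
With $D=0$ this holds for every homogeneous map, in particular for robust maps, mean-semideviation and Choquet integrals. It also holds for every concave map, since $v$ is a convex combination of $\lambda v$ and $0$. A convex map $\sup_{P\in\mathcal P_k}\{P(v)-\sigma_k(P)\}$ satisfies \eqref{eq:subhom} if the penalty $\sigma_k$ is at most $D$ on $\mathcal P_k$. Different types may be used at different states.

\begin{theorem}\label{th:coercive}
Suppose that Assumption \ref{as:reg} and \eqref{eq:subhom} hold, and that each set $\{c\le t\}$, $t\in\mathbb R$, is contained in a Doeblin set. Then the AROE has a proper solution if and only if $J(x,\bpi)<\infty$ for some $x$ and some $\bpi$. In that case there is a proper solution $(\rho,h)$ with the following properties.
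\begin{enumerate}[(i)]
\item If $f$ attains the minimum in $\cF(h)$, then $J(x,f^\infty)=J^*(x)=\rho$ on $\{h<\infty\}$.
\item Relative value iteration converges as in Theorem \ref{th:vi}(i), from every $v\in\sB$.
\item Given any $U\ge0$ in $\sL$ with $\cF(U)\le r+U$ for some real $r$, the solution can be chosen with $h\le M(1+U)$. If also $U(x)\le M(1+c(k))$ on $\K$, then the convergence is geometric as in Theorem \ref{th:vi}(ii).
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity is Lemma \ref{lm:ver}(ii). Conversely, let $\rho<\infty$. By truncation, \eqref{eq:subhom} extends to $\sL$, where it becomes \eqref{eq:dil} with $\theta=1$, $V=0$ and $\psi=c-D$. Choose a Doeblin set $C\supset\{c\le t\}$ with $t>2(\rho+D)$, and for (iii) also $t>r+D$. Then Assumption \ref{as:main} holds and $q\ge t-D-\rho>\rho+D\ge p$. Apply Theorems \ref{th:main} and \ref{th:vi}.
\end{proof}

{\em Comparison with risk-neutral control.} The closest earlier result is due to Arapostathis and Borkar \cite{AB}. For the expectation, they derive the optimality equation from near-monotonicity and a minorization, using optimal occupation measures and the split chain. They prove convergence of relative value iteration under further stability hypotheses. In Theorem \ref{th:coercive} the risk map may be neither convex nor concave, and \eqref{eq:subhom} is all that remains of linearity.

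{\em Comparison with the entropic criterion.} The risk-averse entropic map satisfies in general neither \eqref{eq:doeb} nor \eqref{eq:subhom}. For it we obtain only Theorem \ref{th:ineq}, which may be compared with the optimality inequality in \cite{Jas}. The equation for this map is proved in \cite{SOS} under geometric drift, and that result is not implied by ours.

\subsection{Slow Drift}

Here we return to the setting of \cite{SSO}, in which $c$ may be unbounded in both directions. Let $W:\X\to[0,\infty)$ be Borel, and let $\sB_{1+W}$ be the space of Borel functions $v$ with $|v|\le M(1+W)$. Risk measures and risk maps on $\sB_{1+W}$ are defined as before and are real-valued.

\begin{assumption}\label{as:drift}
$\cR$ is a risk map on $\sB_{1+W}$ that is continuous from below on this space. Each $\A(x)$ is compact, $c(x,\cdot)$ is lower semicontinuous, and $a\mapsto\cR_{x,a}(v)$ is continuous for $v\in\sB_{1+W}$. There are a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ and constants $K,R\ge0$, $\bar c>0$ with $\omega(R)>K$ such that:
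\begin{enumerate}[(i)]
\item $\cR_k(v+\eps W)\le\cR_k(v)+\eps\big(W(x)-\omega(W(x))+K\big)$ for all $k\in\K$, $v\in\sB_{1+W}$, $\eps>0$;
\item \eqref{eq:doeb} holds on $C:=\{k:W(x)\le R\}$, with $\sB_{1+W}$ in place of $\sB$;
\item $|c(k)|\le\bar c\,(1+\omega(W(x)))$ on $\K$;
\item either (a) $\omega(t)=(1-\gamma)t$ with $\gamma\in(0,1)$, or (b) $\omega$ is unbounded and for every $\eps>0$ the function $c+\eps\,\omega(W)$ is bounded from below.
\end{enumerate}
\end{assumption}

{\em Remark.} Apart from continuity from below, case (a) with $R>2K/(1-\gamma)$ is the hypothesis of \cite[Theorems 5.9 and 5.10]{SSO}. We need only $R>K/(1-\gamma)$. Case (b) is a nonlinear version of the subgeometric drift condition of \cite{DFMS}, and $\omega$ may grow arbitrarily slowly.

\begin{theorem}\label{th:drift}
Under Assumption \ref{as:drift} the AROE has a solution $(\rho,g)$ with $g\in\sB_{1+W}$. If $f$ attains the minimum in $\cF(g)$, then $J(x,f^\infty)=J^*(x)=\rho$ for all $x\in\X$. If $\omega(R)>2K$, then $\cF^n(0)(x)-\cF^n(0)(x_0)\to g(x)-g(x_0)$ for all $x,x_0\in\X$, and in case (a) the rate is geometric.
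\end{theorem}

\begin{proof}
We change variables so that the cost becomes near-monotone. Let $\psi:=\omega(W)-K$ and $r:=\bar c(1+K)$. By (i) and (iii), the operators $\cT^\pi$ map $\sB_{1+W}$ into itself and
\begin{equation}\label{eq:U}
 \cT_k(\bar cW)\le r+\bar cW(x),\qquad k\in\K .
\end{equation}
Hence $J(x,\bpi)\le r$ for all $x$ and $\bpi$. Off $C$ we have $\psi\ge\omega(R)-K>0$. Define
\[
 \lambda(t):=\sup\Big\{\frac{(r+1-c(k))^+}{\psi(x)}:k\notin C,\ W(x)\ge t\Big\},\qquad
 \ell(x):=\int_0^{W(x)}\lambda(t)\,dt ,
\]
where $\sup\emptyset=0$. The function $\lambda$ is nonincreasing, and it is bounded by (iii). In case (b) it tends to $0$, so that $\ell\le\eps W+M_\eps$ for every $\eps>0$.

Write $\lambda_x:=\lambda(W(x))$. By concavity, $\ell\le\ell(x)+\lambda_x(W-W(x))$. By (i) with $v=-\lambda_xW$, we have $\cR_k(-\lambda_xW)\ge-\lambda_x(W(x)-\psi(x))$. Therefore
\[
 c'(k):=c(k)+\cR_k(-\ell)+\ell(x)\ge c(k)+\lambda_x\psi(x).
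\]
Thus $c'\ge r+1$ off $C$, and $c'$ is bounded from below on $C$. Consider the model with cost $c'$ and risk map $\cR'_k(v):=\cR_k(v-\ell)-\cR_k(-\ell)$, $v\in\sB$, and mark its objects by a prime. Continuity from below gives
\[
 \cT'_k(v)=\cT_k(v-\ell)+\ell(x),\qquad v\in\sL\cap\sB_{1+W}.
\]
Since $\ell\ge0$, we get $J'_T\le J_T+\ell$. Hence $\rho'\le J(x,\bpi)\le r$ for all $x$ and $\bpi$. In particular $\inf_{\K\setminus C}c'>\rho'$, which also shows that $C$ is nonempty.

In the new model $C$ is a Doeblin set, with $\nu'(v):=\nu(v-\ell)-\nu(-\ell)$. Inequality \eqref{eq:dil} holds with $\theta=0$ and $V=W$, first for bounded $v$ by (i) and then on $\sL$ by truncation. Moreover $p\le K$ and $q\ge\omega(R)-K>0$. For $\theta=0$, adding a constant to the cost affects none of these properties, so Section \ref{sec:eq} applies although $c'$ is only bounded from below. By \eqref{eq:U} we may take $U=\bar cW+\ell$ in Theorem \ref{th:main}. This gives a solution $(\rho',h')$ with $0\le h'\in\sB_{1+W}$, and $g:=h'-\ell$ satisfies $\cF(g)=\rho'+g$.

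We next show that $J(x,f^\infty)\le\rho'$ for all $x$, which gives $J(x,f^\infty)=J^*(x)=\rho=\rho'$. In case (b), $g+\eps W$ is bounded from below and $\cT^f(g+\eps W)\le\rho'+\eps K+g+\eps W$. So $J(x,f^\infty)\le\rho'+\eps K$ for every $\eps>0$. In case (a), choose $s>0$ with $g+sW\ge0$. By (i) and induction,
\[
 (\cT^f)^n(0)\le(\cT^f)^n(g+sW)\le n\rho'+g+s\gamma^nW+sK/(1-\gamma),
\]
and the claim follows.

Finally, $\cF^n(0)=(\cF')^n(\ell)-\ell$, and $\omega(R)>2K$ implies $q>p$. In case (b) we have $\ell\in\sL_{h'}$, so Theorem \ref{th:vi}(i) applies. In case (a) we have $h'+W\le M(1+|\psi|)$, so Theorem \ref{th:vi}(ii) applies.
\end{proof}

\subsection{Counterexamples}

In each of the following models there is only one action, so $\K=\X$. In each, a proper solution $(r,g)$ must have $g(0)<\infty$, and we normalize $g(0)=0$.

\paragraph{The dilation condition cannot be dropped.}
Let $\X=\{0,1,\ldots\}$, $c(n)=n$ and $d_n:=\frac1{n+1}\sum_{j=1}^n(j^2-1)$. Put
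\[
 \cR_0(v):=\tfrac12v(0)+\tfrac12\sup_{n\ge0}\{v(n)-d_n\},\qquad
 \cR_n(v):=\frac{v(0)+n\,v(n-1)}{n+1},\quad n\ge1 .
\]
This map is convex and continuous from below, and every nonempty finite set is a Doeblin set with $\nu(v)=v(0)$. The AROE at the states $n\ge1$ is equivalent to
\[
 g(n)=d_n+(1-r)\frac{n(n+3)}{2(n+1)} .
\]
For $r=1$ this function satisfies $\cF(g)\le1+g$, so $\rho\le1$. At the state $0$ the equation reads $r=0$ if $r\ge1$, and $r=\infty$ if $r<1$. Hence there is no proper solution. So \eqref{eq:subhom} cannot be removed from Theorem \ref{th:coercive}, and the inequality in Theorem \ref{th:ineq} cannot be improved to an equation.

\paragraph{Near-monotonicity must be strict.}
On the same space let $c=\one_{\{n\ge1\}}$. Let $\cR$ be the expectation for the chain that moves from $n\ge1$ to $n-1$, and from $0$ to $n$ with probability $\mu_n$, where $\sum n\mu_n=\infty$. The chain is null recurrent, so $\rho=1=\inf_{\K\setminus C}c$ for the Doeblin set $C=\{0\}$. A proper solution would satisfy $g(n)=n(1-r)$, $r\le1$ and $r=\sum\mu_nn(1-r)$, which is impossible.

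\paragraph{The condition $q>p$ is sharp.}
Let the chain alternate between the states $0$ and $1$, with $c(0)=0$ and $c(1)=2$. Take $C=\{0\}$, $\theta=1$, $V=0$ and $\psi=c$. Then $\rho=p=q=1$, and $\cF^n(0)(1)-\cF^n(0)(0)$ alternates between $2$ and $0$.

\paragraph{Continuity from below is needed.}
Let the states be $0$ and $n,n'$ for $n\ge1$, with $c(0)=0$ and $c=2$ elsewhere. Consider the coherent map
\[
 \cR_0(v):=\limsup_nv(n),\quad
 \cR_n(v):=\tfrac1nv(n')+(1-\tfrac1n)v(0),\quad
 \cR_{n'}(v):=(1-\tfrac1n)v(n')+\tfrac1nv(0).
\]
Each $\cF^t(0)$ is bounded, so $\cF^{t+2}(0)(0)=2+\cF^t(0)(0)$, and $\rho\le1$. Assumption \ref{as:main} holds with $C=\{0\}$, $\theta=1$, $V=0$ and $\psi=c$. The AROE gives $g(n')=n(2-r)$, $g(n)=2(2-r)$ and $r=2(2-r)$. Its only proper solution thus has $r=4/3\ne\rho$.

\section{One Example with Distorted Probabilities}\label{sec:ex}

Consider the system with bounded controls
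\begin{equation}\label{eq:sys}
 X_{t+1}=X_t+A_t+N_t,\qquad|A_t|\le m,\qquad c(x,a)=x^2+a^2,
\end{equation}
on $\X=\mathbb R$. The $N_t$ are independent copies of a random variable $N$ with an even, continuous and positive density. Let $\chi:[0,1]\to[0,1]$ be continuous and nondecreasing, with $\chi(0)=0$ and $\chi(1)=1$. Assume that for some $\eta>0$ and $u_0\in(0,1]$,
\[
 \chi(u')-\chi(u)\ge\eta\,(u'-u)\qquad\text{for }0\le u\le u'\le u_0 .
\]
Define $\cR_{x,a}(v):=\mathcal E(v(x+a+N))$, where $\mathcal E$ is the Choquet integral
\[
 \mathcal E(Z):=\int_0^\infty\chi(\mathbb P(Z>t))\,dt-\int_{-\infty}^0\big(1-\chi(\mathbb P(Z>t))\big)\,dt .
\]
The choice $\chi(u)=\min\{u/u_0,1\}$ gives conditional value-at-risk. The inverse S-shaped weighting functions of \cite{TK} give maps that are neither convex nor concave. The map $\cR$ is homogeneous and continuous from below. The law $Q_y$ of $y+N$ is continuous in $y$ in total variation, so Assumption \ref{as:reg} holds.

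We first check that each set $\{c<t\}$, $t>0$, is a Doeblin set. Its sections are open, and on it $y=x+a$ stays in a compact set $I$. Let $\mu$ be the measure whose density is the minimum over $y\in I$ of the densities of $Q_y$. This density is continuous and positive. Choose a compact set whose complement has $Q_y$-measure at most $u_0/4$ for all $y\in I$. On this compact set $Q_y\le L\mu$ for some $L\ge1$. With $\delta:=\min\{u_0/(4L),\mu(\X)\}$, we have $Q_y(E)\le u_0/2$ whenever $\mu(E)<\delta$. Put $\zeta(E):=\min\{\mu(E)/\delta,1\}$. If $E\subset E'$ and $\mu(E)<\delta$, then
\[
 \chi(Q_y(E'))-\chi(Q_y(E))\ge\eta\min\{\mu(E'\setminus E),\delta\}\ge\eta\delta\,(\zeta(E')-\zeta(E)).
\]
If $\mu(E)\ge\delta$, the last expression vanishes, so the inequality between the outer terms still holds. Given $u\le v$ in $\sB$, take $E=\{u>s\}$ and $E'=\{v>s\}$ and integrate over $s$. This gives \eqref{eq:doeb}, with $\alpha=\eta\delta$ and with $\nu$ the Choquet integral of $\zeta$.

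\begin{proposition}
Suppose $\mathcal E(|N|^3)<\infty$. The AROE for \eqref{eq:sys} has a proper solution if and only if $m>\mathcal E(N)$. In that case it has a solution with $0\le h\le M(1+|x|^3)$, a stationary policy is optimal from every state, and relative value iteration converges.
\end{proposition}

\begin{proof}
Let $m>\mathcal E(N)$. For $y\ge1$ we have
\[
 |y+N|^3\le y^3+y^2Z_y,\qquad Z_y:=3N+3N^2/y+|N|^3/y^2 .
\]
As $y\to\infty$, $Z_y$ decreases to $3N$, and $Z_1\le7(1+|N|^3)$. Hence $\mathcal E(Z_y)\downarrow3\mathcal E(N)$, and there is $\sigma>0$ with $\mathcal E(Z_y)\le3m-\sigma$ for large $y$. Take $a=-m$ and $y=x-m$. Since $x^3\ge y^3+3my^2$, we get
\[
 \cR_{x,-m}(|\cdot|^3)\le x^3-\sigma(x-m)^2\qquad\text{for large }x .
\]
The case $x\to-\infty$ is symmetric. For bounded $x$ we use $|x+N|^3\le4|x|^3+4|N|^3$. Thus $U(x):=2|x|^3/\sigma$ satisfies $\cF(U)\le r+U$ for some real $r$. Lemma \ref{lm:ver}(ii) gives $\rho<\infty$, and Theorem \ref{th:coercive} applies.

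Now let $m\le\mathcal E(N)$. Let $N'$ have the law $\mathbb P(N'>t)=\chi(\mathbb P(N>t))$, which has no atoms and has mean $\mathcal E(N)$. For nondecreasing $v\ge0$ we have
\[
 \cR_{x,a}(v)=\mathbb E\,v(x+a+N')\ge\mathbb E\,v(x-m+N').
\]
Let $Y_t$ be the random walk started at $0$ with steps distributed as $N'-m$. Since $c(x,a)\ge(x^+)^2$, induction gives
\[
 J_T(x,\bpi)\ge\sum_{t=0}^T\mathbb E\big[((x+Y_t)^+)^2\big]
\]
for every policy. The steps are nondegenerate and have nonnegative mean, so $\mathbb EY_t^+\ge\frac12\mathbb E|Y_t|\to\infty$. Hence $\rho=\infty$, and by Lemma \ref{lm:ver}(ii) there is no proper solution.
\end{proof}

For conditional value-at-risk we have $\mathcal E(N)\ge0$, and the last argument shows that the policy $A_t\equiv0$ has infinite average risk. The hypotheses of \cite{SSO} and of \cite{SOS} make the average risk of every policy finite. They therefore fail here for every choice of the weight function.

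{\em Remark.} The same method treats the linear-quadratic problem $X_{t+1}=B_1X_t+B_2A_t+N_t$ in any dimension, with unconstrained controls and $c=|x|^2+|a|^2$. Suppose that $(B_1,B_2)$ is stabilizable, that $N$ has a continuous positive density, and that $\mathcal E(|N|^2)<\infty$. The Doeblin property is verified as above, with $y=B_1x+B_2a$. Choose a feedback matrix $\Gamma$, a norm $\|\cdot\|$ and $\gamma\in(0,1)$ with $\|(B_1+B_2\Gamma)x\|\le\gamma\|x\|$. Then
\[
 \|(B_1+B_2\Gamma)x+N\|^2\le\gamma\|x\|^2+\|N\|^2/(1-\gamma),
\]
so a large multiple $U$ of $\|x\|^2$ satisfies $\cF(U)\le r+U$ for some real $r$. By Theorem \ref{th:coercive}(iii), the AROE has a solution of at most quadratic growth, and relative value iteration converges geometrically.

\end{document}
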